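\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\osc}{\prec_{\mathrm{sc}}}
\newcommand{\oln}{\prec_{\mathrm{ln}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Peakedness Ordering of Unimodal Channels:\\
Nesting the Information Sets of Polar Codes Beyond the Less Noisy Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

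\begin{abstract}
The polar transform is known to preserve the symmetric convex ordering and the less noisy ordering of binary-input channels. We introduce a peakedness ordering which is implied by both. Call a channel unimodal if the distribution of its log-likelihood ratio, symmetrized and weighted by the Bhattacharyya integrand, is unimodal. Erasure, Gaussian and coherent fading channels are examples. We prove that the polar transform of two possibly different unimodal channels preserves both unimodality and the peakedness ordering. This yields a partial order on all binary-input channels which is preserved by the transform of identical copies and nests the information sets defined by the Bhattacharyya parameter or by the capacity. It is strictly weaker than the less noisy ordering combined with the erasure channel bounds, even for finite output alphabets. We also find the weakest reflexive relation that orders the Bhattacharyya parameter and is preserved when different channels are combined: it is the peakedness ordering on unimodal channels, and the symmetrized less noisy ordering on all channels. As an application, all information sets of a coherent fading channel are contained in the corresponding sets of a Gaussian channel if and only if the Gaussian channel has no larger Bhattacharyya parameter.
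\end{abstract}

\begin{IEEEkeywords}
Polar coding, partial orders, less noisy channels, peakedness, unimodality, fading channels.
\end{IEEEkeywords}

\section{Introduction}
A polar code is specified by a list of indices. Ar{\i}kan's transform \cite{arikan} turns two independent copies of a binary-input channel $W$ into channels $W^-$ and $W^+$, and $n$ rounds of it produce $N=2^n$ synthetic channels $W^{s^n}$. With $Z$ denoting the Bhattacharyya parameter, data is sent on the information set
\begin{equation*}
\cA_N^\epsilon(W)=\bigl\{s^n\in\{+,-\}^n: Z(W^{s^n})\le\epsilon\bigr\},\qquad \epsilon\in(0,1).
\end{equation*}
Two channels of equal capacity can have substantially different information sets \cite{hku}. One therefore looks for conditions on a pair $V,W$, not involving the synthetic channels, which guarantee
\begin{equation}\label{eq:nest}
\cA_N^\epsilon(V)\subseteq\cA_N^\epsilon(W)\quad\text{for all $N$ and $\epsilon$.}
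\end{equation}
Equivalently, $Z(W^{s^n})\le Z(V^{s^n})$ for all $n$ and $s^n$. A code designed for $V$ can then be used over $W$.

Such conditions come from orderings that survive the transform, the first example being stochastic degradation. Alsan \cite[Theorem 1]{alsan} proved that the symmetric convex ordering survives, also when two different channels are combined. That ordering amounts to degradation of the symmetrized channels. \c{S}a\c{s}o\u{g}lu and Wang \cite[Appendix A]{sw} proved that the less noisy ordering of K\"orner and Marton \cite{km} survives, and Sutter and Renes \cite{sr} independently derived the resulting inclusion of information sets. A comparison of another kind goes through a binary erasure channel (BEC), which is the worst channel with a given Bhattacharyya parameter \cite{arikan}. To our knowledge, the less noisy ordering and this comparison, together with their concatenations, are the most general single-letter conditions known for \eqref{eq:nest}. Related work includes an inclusion up to $o(N)$ indices for certain more capable pairs \cite{sr}, conditions that are tested on all synthetic channels of a fixed level \cite{rsh}, and conditions for alignment with a BEC \cite{wusiegel}.

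\c{S}a\c{s}o\u{g}lu and Wang observed that the more capable ordering does not survive, and asked for the weakest relations that do. In this paper, we will answer the version of their question in which different channels may be combined. If all channels are admitted, the symmetrized less noisy ordering cannot be weakened. However, there is a class of channels, closed under the transform and containing the Gaussian and coherent fading channels, on which it can. The right ordering on that class is a form of Birnbaum's peakedness ordering \cite{birnbaum}, and it also gives new comparisons between channels outside the class.

\section{Overview of the Results}
A \emph{channel} has a binary input and an arbitrary (standard Borel) output space. A B-DMC is a channel with finitely many outputs. Let $Y$ be the output of $W$ under a uniform input, and put
\begin{equation*}
\Delta_W=\frac{W(Y|0)-W(Y|1)}{W(Y|0)+W(Y|1)}.
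\end{equation*}
We will use the symmetric capacity $I(W)$ in bits, and the parameters
\begin{equation*}
Z(W)=\E\sqrt{1-\Delta_W^2},\qquad M(W)=1-\E[\Delta_W^2],\qquad P_e(W)=\tfrac12\bigl(1-\E|\Delta_W|\bigr).
\end{equation*}
The last two are the minimum mean square error for a $\pm1$ input and the bit error probability. Everything below depends only on the law of $|\Delta_W|$, so we identify channels for which this law is the same. In particular, a channel is identified with its symmetrization. In a \emph{mixture} of channels the receiver is told which component was used, so the laws of $|\Delta|$ are averaged. Every law on $[0,1]$ arises from a mixture of binary symmetric channels (BSCs).

The generalized polar transform of $W_1$ and $W_2$ consists of the channels
\begin{align*}
\pair{W_1}{W_2}^-(y_1y_2|u_1)&=\textstyle\sum_{u_2}\tfrac12W_1(y_1|u_1\oplus u_2)W_2(y_2|u_2),\\
\pair{W_1}{W_2}^+(y_1y_2u_1|u_2)&=\tfrac12W_1(y_1|u_1\oplus u_2)W_2(y_2|u_2).
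\end{align*}
Ar{\i}kan's transform is the case $W^\pm=\pair WW^\pm$.

Let $D_W$ be $|\Delta_W|$ times an independent uniform sign. Then $X_W=\artanh D_W\in[-\infty,\infty]$ is half the log-likelihood ratio of the symmetrized channel. The \emph{Bhattacharyya measure} of $W$ is the even measure
\begin{equation*}
\mu_W(A)=\E\bigl[\sech(X_W)\,\ind\{X_W\in A\}\bigr],\qquad A\subseteq\R .
\end{equation*}
Up to scaling of the axis, it is the familiar even function $e^{-x/2}\mathsf a(x)$ attached to an $L$-density $\mathsf a$ \cite{ru}. Its mass is $Z(W)$, and $\int\cosh\,d\mu_W=\Prob[|\Delta_W|<1]$. Conversely, every even measure $\mu$ with $\int\cosh\,d\mu\le1$ belongs to exactly one channel, the remaining probability being placed at $|\Delta|=1$.

\begin{definition}
A locally finite even measure on $\R$ is \emph{unimodal} if it has a non-increasing density on $(0,\infty)$. An atom at $0$ is allowed. A channel $W$ is \emph{unimodal} if $\mu_W$ is.
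\end{definition}

The measure of $\BEC(\eta)$ is an atom of mass $\eta$ at $0$. The Gaussian channel $G_\gamma$, with output $\pm\sqrt\gamma+\mathcal N(0,1)$, has
\begin{equation}\label{eq:gauss}
\mu_{G_\gamma}=e^{-\gamma/2}\,\mathcal N(0,\gamma).
\end{equation}
We let $G_\infty$ be the perfect channel. A (coherent) \emph{fading channel} $G_\Gamma$ is the mixture of the $G_\gamma$ according to the law of a random signal-to-noise ratio $\Gamma\in[0,\infty]$. All of these channels are unimodal. The only unimodal B-DMCs are the BECs, and other B-DMCs will be compared through auxiliary unimodal channels.

We smooth $\mu_W$ in two ways to obtain the \emph{profiles}
\begin{equation*}
\varphi_W=e^{-|\cdot|}*\mu_W,\qquad \psi_W=\sech*\,\mu_W .
\end{equation*}
These functions are even, continuous, bounded and integrable, and they are linear under mixtures. We always write the better channel on the right of an order sign.

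\begin{definition}
For channels $V$ and $W$, write
\begin{align*}
V\osc W&\ \text{ if }\ \varphi_W\le\varphi_V, &
V\prec_\varphi W&\ \text{ if }\ \int_{-T}^T\varphi_W\le\int_{-T}^T\varphi_V\ \text{ for all }T>0,\\
V\oln W&\ \text{ if }\ \psi_W\le\psi_V, &
V\prec_\psi W&\ \text{ if }\ \int_{-T}^T\psi_W\le\int_{-T}^T\psi_V\ \text{ for all }T>0.
\end{align*}
We call $\prec_\psi$ the \emph{peakedness ordering} and $\prec_\varphi$ the \emph{strong peakedness ordering}.
\end{definition}

We will see that $\osc$ is the symmetric convex ordering of \cite{alsan}, that $\oln$ is the less noisy ordering of the symmetrized channels, and that $\prec_\psi$ is implied by each of the other three.

Section \ref{sec:main} contains the main results. Theorem \ref{thm:main} shows that the generalized transform preserves both peakedness orderings among unimodal channels. The key fact is that unimodality itself survives the minus transform. Theorem \ref{thm:all} then gives a partial order on all channels which is preserved by Ar{\i}kan's transform and implies \eqref{eq:nest}.

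Section \ref{sec:explore} shows that each of the four orderings is the weakest possible for its purpose, and that the unimodal class cannot be enlarged in Theorem \ref{thm:main}. It also exhibits two B-DMCs that are newly comparable, and determines exactly when \eqref{eq:nest} holds between a fading channel and a Gaussian channel. Section \ref{sec:app} treats non-stationary channels, and Section \ref{sec:final} discusses what remains open.

\section{Peakedness Orderings and the Polar Transform}\label{sec:main}
Let $D_1,D_2$ be independent and distributed as $D_{W_1},D_{W_2}$. The standard recursion for $\Delta$ (see \cite[proof of Theorem 1]{alsan}) says that, for bounded even $f$,
\begin{align}
\E f\bigl(D_{\pair{W_1}{W_2}^-}\bigr)&=\E f(D_1D_2),\label{eq:minus}\\
\E f\bigl(D_{\pair{W_1}{W_2}^+}\bigr)&=\E\Bigl[(1+D_1D_2)\,f\Bigl(\frac{D_1+D_2}{1+D_1D_2}\Bigr)\Bigr],\nonumber
\end{align}
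where the last integrand is zero if $D_1D_2=-1$. Both transforms are thus symmetric in $W_1,W_2$ and linear under mixtures in each argument. Take $f(\tanh x)=g(x)\sech x$ with $g$ even and $f(\pm1)=0$. The identity $(1+\tanh x_1\tanh x_2)\sech(x_1+x_2)=\sech x_1\sech x_2$ turns the second formula into
\begin{equation}\label{eq:plus}
\mu_{\pair{W_1}{W_2}^+}=\mu_{W_1}*\mu_{W_2}.
\end{equation}

We begin by expressing the profiles through $\Delta_W$. Put
\begin{equation*}
S_W(u)=\E(|\Delta_W|-u)_+\quad(u\ge0),\qquad J_W(u)=\E\frac{\Delta_W^2}{1-u^2\Delta_W^2}\quad(|u|<1).
\end{equation*}

\begin{lemma}\label{lem:profiles}
For any channel $W$, any $t\ge0$ and $u=\tanh t$,
\begin{align}
\varphi_W(t)&=\bigl(1-u-S_W(u)\bigr)\cosh t,\label{eq:phi}\\
\psi_W(t)&=\E\Bigl[\frac{1-\Delta_W^2}{1-u^2\Delta_W^2}\Bigr]\sech t=\bigl(1-(1-u^2)J_W(u)\bigr)\sech t.\label{eq:psi}
\end{align}
Moreover, $\psi_W=\sech^3*\,\varphi_W$, and
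\begin{equation}\label{eq:params}
\begin{aligned}
2P_e(W)&=\varphi_W(0),& Z(W)&=\frac1\pi\int_\R\psi_W(t)\,dt,\\
M(W)&=\psi_W(0),\qquad& 1-I(W)&=\frac1{2\ln2}\int_\R e^{-|t|}\psi_W(t)\,dt .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
With $\delta=\tanh x$, the addition formulas give
\begin{equation*}
e^{-|t-x|}\sech x=(1-u\delta-|u-\delta|)\cosh t,\qquad
\sech(t-x)\sech x=\frac{1-\delta^2}{1-u\delta}\sech t .
\end{equation*}
Both right-hand sides vanish at $\delta=\pm1$. Setting $\delta=D_W$ and averaging first over its sign gives \eqref{eq:phi} and \eqref{eq:psi}.

The function $\frac12e^{-|x|}$ is the Green's function of $1-d^2/dx^2$, and $\sech-\sech''=2\sech^3$. Hence $\sech=\sech^3*\,e^{-|\cdot|}$, and $\psi_W=\sech^3*\,\varphi_W$. The formulas for $P_e$, $M$ and $Z$ follow from \eqref{eq:phi}, \eqref{eq:psi} and $\int\sech=\pi$. Finally, $e^{-t}\sech t=1-u$ and $dt=du/(1-u^2)$, so
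\begin{equation*}
\int_0^\infty e^{-t}\psi_W(t)\,dt=\ln2-\int_0^1(1-u)J_W(u)\,du=\ln2-\sum_{k\ge1}\frac{\E[\Delta_W^{2k}]}{2k(2k-1)} .
\end{equation*}
The last series is the usual expansion of $I(W)\ln2$.
\end{proof}

By \eqref{eq:phi}, $V\osc W$ means $S_V\le S_W$. This is the stop-loss form of the increasing convex ordering $|\Delta_V|\prec_{icx}|\Delta_W|$, that is, the ordering of \cite{alsan}.

By \eqref{eq:psi}, $V\oln W$ means $J_V\le J_W$. To identify this condition, recall that $W$ is less noisy than $V$ if and only if the mutual information over $W$ minus that over $V$ is concave in the input distribution \cite{vandijk}. For a $\pm1$ input of mean $u$, the mutual information over $W$ in nats is an affine function of $u$ minus $\E[(1+u\Delta_W)\ln(1+u\Delta_W)]$. Its second derivative is $-\E[\Delta_W^2/(1+u\Delta_W)]$, whose even part is $-J_W(u)$. So the less noisy ordering implies $\oln$, and the two agree for symmetric channels. This description is a case of the $\chi^2$ criterion of \cite{mp}; see also \cite{hs,gu}.

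Next, we recall two classical facts, due to Khinchine and Wintner \cite{dj}. Slicing a density into horizontal layers shows that the unimodal measures are the non-negative superpositions of an atom at $0$ and of Lebesgue measures on intervals $[-a,a]$, $0<a\le\infty$. The convolution of the indicators of two bounded centered intervals is a centered trapezoid. Hence the convolution of two finite unimodal measures is unimodal.

\begin{proposition}\label{prop:test}
For any channels $V$ and $W$, we have $V\prec_\psi W$ if and only if $\int\psi_W\,d\nu\le\int\psi_V\,d\nu$ for all unimodal measures $\nu$, and likewise for $\varphi$. The four relations are partial orders, and
\begin{equation*}
V\osc W\ \Rightarrow\ V\oln W\ \Rightarrow\ V\prec_\psi W,\qquad
V\osc W\ \Rightarrow\ V\prec_\varphi W\ \Rightarrow\ V\prec_\psi W .
\end{equation*}
If $V\prec_\psi W$, then $Z(W)\le Z(V)$, $M(W)\le M(V)$ and $I(W)\ge I(V)$. If $V\prec_\varphi W$, then also $P_e(W)\le P_e(V)$.
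\end{proposition}
\begin{proof}
The first claim follows by superposition, the atom and the case $a=\infty$ being obtained from the limits $T\to0$ and $T\to\infty$. The implications follow from $\psi=\sech^3*\,\varphi$ and the unimodality of $\ind_{[-T,T]}*\sech^3$. The parameter inequalities follow from \eqref{eq:params}. If $\prec_\psi$ holds in both directions, then $J_V=J_W$. The variables $\Delta_V^2$ and $\Delta_W^2$ then have the same moments, hence the same law. So $\prec_\psi$ is antisymmetric, and so are the three relations that imply it.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\prec$ be either $\prec_\psi$ or $\prec_\varphi$. Let $V_1,V_2,W_1,W_2$ be unimodal channels with $V_1\prec W_1$ and $V_2\prec W_2$. Then the channels $\pair{V_1}{V_2}^\pm$ and $\pair{W_1}{W_2}^\pm$ are unimodal, and
\begin{equation*}
\pair{V_1}{V_2}^\pm\prec\pair{W_1}{W_2}^\pm .
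\end{equation*}
\end{theorem}

As in \cite{alsan}, we will exchange one channel at a time. Part (ii) of the next lemma is Birnbaum's convolution argument \cite{birnbaum}.

\begin{lemma}\label{lem:step}
Let $\prec$ be $\prec_\psi$ or $\prec_\varphi$, and let $V\prec W$ be arbitrary channels. Then
\begin{enumerate}
\item[(i)] $\pair VU^-\prec\pair WU^-$ for every channel $U$;
\item[(ii)] $\pair VU^+\prec\pair WU^+$ for every unimodal channel $U$.
\end{enumerate}
For $\osc$ and $\oln$, both conclusions hold for every $U$.
\end{lemma}
\begin{proof}
(i) By linearity we may assume that $|\Delta_U|$ is a constant $\theta$. The case $\theta=0$ is trivial, so let $0<\theta\le1$, and write $\widetilde V=\pair VU^-$ and $\widetilde W=\pair WU^-$. By \eqref{eq:minus},
\begin{equation}\label{eq:scale}
J_{\widetilde W}(u)=\theta^2J_W(\theta u),\qquad S_{\widetilde W}(u)=\theta S_W(u/\theta),
\end{equation}
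and the same holds for $V$. For any pair of channels and $u=\tanh t\ge0$, Lemma \ref{lem:profiles} gives
\begin{align*}
(\psi_V-\psi_W)(t)\,dt&=(1-u^2)^{1/2}\,(J_W-J_V)(u)\,du,\\
(\varphi_V-\varphi_W)(t)\,dt&=(1-u^2)^{-3/2}\,(S_W-S_V)(u)\,du .
\end{align*}
Fix $T>0$ and put $r=\tanh T$. The substitution $v=\theta u$ yields
\begin{equation*}
\int_0^T(\psi_{\widetilde V}-\psi_{\widetilde W})
=\int_0^{\theta r}\sqrt{\theta^2-v^2}\,(J_W-J_V)(v)\,dv
=\int_0^\infty w_1(\tanh t)\,(\psi_V-\psi_W)(t)\,dt,
\end{equation*}
and the substitution $v=u/\theta$ yields
\begin{equation*}
\int_0^T(\varphi_{\widetilde V}-\varphi_{\widetilde W})
=\int_0^{\min\{r/\theta,1\}}\frac{\theta^2\,(S_W-S_V)(v)}{(1-\theta^2v^2)^{3/2}}\,dv
=\int_0^\infty w_2(\tanh t)\,(\varphi_V-\varphi_W)(t)\,dt,
\end{equation*}
where
\begin{equation*}
w_1(v)=\Bigl(\frac{\theta^2-v^2}{1-v^2}\Bigr)^{1/2}\ind\{v\le\theta r\},\qquad
w_2(v)=\theta^2\Bigl(\frac{1-v^2}{1-\theta^2v^2}\Bigr)^{3/2}\ind\{\theta v\le r\}.
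\end{equation*}
Since $\theta\le1$, both weights are non-negative and non-increasing on $[0,1)$. By Proposition \ref{prop:test}, the first integral is non-negative if $V\prec_\psi W$, and the second is non-negative if $V\prec_\varphi W$.

(ii) By \eqref{eq:plus}, $\psi_{\pair WU^+}=\psi_W*\mu_U$. Therefore
\begin{equation*}
\int_{-T}^T\psi_{\pair WU^+}=\int_\R\psi_W(t)\,(\ind_{[-T,T]}*\mu_U)(t)\,dt .
\end{equation*}
The weight is unimodal, so Proposition \ref{prop:test} applies. The argument for $\varphi$ is the same.

The last claim, which recovers the results of \cite{alsan,sw} in our setting, is immediate from \eqref{eq:scale} and \eqref{eq:plus}.
\end{proof}

For $0<a<\infty$, define the \emph{box channel} $B_a$ by
\begin{equation*}
\mu_{B_a}(dx)=\frac{\ind_{[-a,a]}(x)}{2\sinh a}\,dx .
\end{equation*}
Here $\int\cosh\,d\mu_{B_a}=1$, so $|\Delta_{B_a}|\le\tanh a$ almost surely.

\begin{proof}[Proof of Theorem \ref{thm:main}]
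The plus transform of two unimodal channels is unimodal by \eqref{eq:plus}. For the minus transform, the layer decomposition shows that every unimodal channel is a mixture of the useless channel, box channels and the perfect channel. Mixtures of unimodal channels are unimodal, so it is enough to combine two such components. If one of them is useless, the result is useless. If one is perfect, the result is the other component. The remaining case of two box channels is Lemma \ref{lem:box} in the Appendix.

Two applications of Lemma \ref{lem:step}, first with $U=V_2$ and then with $U=W_1$, now give
\begin{equation*}
\pair{V_1}{V_2}^\pm\prec\pair{W_1}{V_2}^\pm\prec\pair{W_1}{W_2}^\pm .\qedhere
\end{equation*}
\end{proof}

We next pass to arbitrary channels. In the following definition, (a) and (b) are the known conditions from the Introduction, and (c) is new.

\begin{definition}\label{def:star}
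For arbitrary channels, write $V\prec_*W$ if at least one of the following holds:
\begin{enumerate}
\item[(a)] $V\oln W$;
\item[(b)] $Z(W)\le M(V)$;
\item[(c)] $V\oln V'\prec_\psi W'\oln W$ for some unimodal channels $V'$ and $W'$.
\end{enumerate}
\end{definition}

Condition (c) is a system of linear inequalities in $\mu_{V'}$ and $\mu_{W'}$. For unimodal $V$ and $W$ it reduces to $V\prec_\psi W$. To see that (b) is the comparison through an erasure channel, note that
\begin{equation}\label{eq:bec}
\eta\le M(V)\ \Leftrightarrow\ V\oln\BEC(\eta),\qquad
Z(W)\le\eta\ \Leftrightarrow\ \BEC(\eta)\prec_\psi W .
\end{equation}
Indeed, $\psi_{\BEC(\eta)}=\eta\sech$, while \eqref{eq:psi} gives $\psi_V\ge M(V)\sech$. Also, $\int_{-T}^T\psi_W\le Z(W)\int_{-T}^T\sech$, because $\ind_{[-T,T]}*\sech$ is largest at $0$. The reverse implications are in Proposition \ref{prop:test}. The first equivalence is known \cite{rp}.

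\begin{theorem}\label{thm:all}
The relation $\prec_*$ is a partial order on all channels. It is implied by the symmetric convex ordering and by the less noisy ordering, it implies $\prec_\psi$, and
\begin{equation*}
V\prec_*W\quad\Rightarrow\quad V^\pm\prec_*W^\pm .
\end{equation*}
More generally, if $(V_1,W_1)$ and $(V_2,W_2)$ satisfy the same one of the conditions (a), (b), (c), then so do the pairs $\bigl(\pair{V_1}{V_2}^\pm,\pair{W_1}{W_2}^\pm\bigr)$.
\end{theorem}
\begin{proof}
Both known orderings imply (a). By Proposition \ref{prop:test} and \eqref{eq:bec}, each of the three conditions implies $V\prec_\psi W$. Thus $\prec_*$ is reflexive and antisymmetric, and it orders $Z$ and $M$.

Suppose $V\prec_*U\prec_*W$. If the first link is of type (b), then $Z(W)\le Z(U)\le M(V)$. If the second is, then $Z(W)\le M(U)\le M(V)$. Two links of type (a) give (a). In the remaining cases (c) holds, with $V'$ and $W'$ the first and last auxiliary unimodal channels of the chain, because $\oln$ implies $\prec_\psi$. This proves transitivity.

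Condition (a) is preserved by Lemma \ref{lem:step}. Condition (c) is preserved by the same lemma for its outer links and by Theorem \ref{thm:main} for its middle link.

For (b), let $\eta_i=M(V_i)$, $\eta^+=\eta_1\eta_2$ and $\eta^-=\eta_1+\eta_2-\eta_1\eta_2$. From $V_i\oln\BEC(\eta_i)$ we get $\pair{V_1}{V_2}^\pm\oln\BEC(\eta^\pm)$, so $M(\pair{V_1}{V_2}^\pm)\ge\eta^\pm$. It remains to recall Ar{\i}kan's bounds $Z(\pair{W_1}{W_2}^\pm)\le\eta^\pm$. The plus case follows from \eqref{eq:plus}. The minus case follows from \eqref{eq:minus} and the inequality $\sqrt{b_1^2+b_2^2-b_1^2b_2^2}\le b_1+b_2-b_1b_2$ on $[0,1]^2$, applied with $b_i=\sqrt{1-D_i^2}$.
\end{proof}

\begin{corollary}\label{cor:sets}
If $V\prec_*W$, and in particular if $V$ and $W$ are unimodal with $V\prec_\psi W$, then for all $n$ and $s^n$,
\begin{equation*}
Z(W^{s^n})\le Z(V^{s^n}),\qquad M(W^{s^n})\le M(V^{s^n}),\qquad I(W^{s^n})\ge I(V^{s^n}).
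\end{equation*}
Hence \eqref{eq:nest} holds, as do its analogues for information sets defined by $M$ or $I$. If $V$ and $W$ are unimodal with $V\prec_\varphi W$, then in addition $P_e(W^{s^n})\le P_e(V^{s^n})$.
\end{corollary}
\begin{proof}
Iterate Theorem \ref{thm:all}, or Theorem \ref{thm:main} for the last claim, and apply Proposition \ref{prop:test}.
\end{proof}

The corresponding corollary in \cite{alsan} orders $\E f(\Delta)$ for every symmetric convex $f$. That property is the definition of $\osc$, so a weaker ordering necessarily gives up some of these functions.

\section{Exploration}\label{sec:explore}
\subsection{The Weakest Preserved Orderings}
Let $\mathcal C$ be a class of channels closed under the generalized transform. Call a relation $\lhd$ on $\mathcal C$ \emph{compatible} if it is reflexive and if $V_1\lhd W_1$ and $V_2\lhd W_2$ imply $\pair{V_1}{V_2}^\pm\lhd\pair{W_1}{W_2}^\pm$. Say that it \emph{orders} a parameter if $V\lhd W$ implies that $W$ is at least as good as $V$ in that parameter.

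\begin{theorem}\label{thm:weakest}
Each entry of the following table is compatible on the class of its row and orders the parameter of its column. It is implied by every other relation with these two properties.
\begin{center}
\begin{tabular}{l|ccc}
 & $P_e$ & $Z$ & $I$\\ \hline
all channels, or all B-DMCs & $\osc$ & $\oln$ & $\oln$\\
unimodal channels & $\prec_\varphi$ & $\prec_\psi$ & $\prec_\psi$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
The first assertion was proved in Section \ref{sec:main}. Let $\lhd$ be compatible on $\mathcal C$ and let $V\lhd W$. By reflexivity, $\pair VU^+\lhd\pair WU^+$ for all $U\in\mathcal C$. If $\lhd$ orders $P_e$, then \eqref{eq:plus} and \eqref{eq:params} give
\begin{equation}\label{eq:testphi}
\int\varphi_W\,d\mu_U\le\int\varphi_V\,d\mu_U\qquad\text{for all }U\in\mathcal C .
\end{equation}

Suppose instead that $\lhd$ orders $F$, where $F$ is $1-Z$ or $I$. Then $F(A)=\E f(\Delta_A)$ for a function satisfying $|f(\delta)-\kappa\delta^2|\le C\delta^4$ on $[-1,1]$, with constants $\kappa>0$ and $C$. Choose a BSC or a box channel $U_j\in\mathcal C$ with $|\Delta_{U_j}|\le1/j$ and $\E[\Delta_{U_j}^2]>0$. By \eqref{eq:minus}, every channel $A$ satisfies
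\begin{equation*}
\biggl|\frac{F(\pair A{U_j}^-)}{\E[\Delta_{U_j}^2]}-\kappa\bigl(1-M(A)\bigr)\biggr|\le\frac C{j^2}.
\end{equation*}
Compatibility gives $\pair{\pair VU^+}{U_j}^-\lhd\pair{\pair WU^+}{U_j}^-$. Letting $j\to\infty$, we find $M(\pair WU^+)\le M(\pair VU^+)$, that is,
\begin{equation}\label{eq:testpsi}
\int\psi_W\,d\mu_U\le\int\psi_V\,d\mu_U\qquad\text{for all }U\in\mathcal C .
\end{equation}

For the first row, let $U$ in \eqref{eq:testphi} or \eqref{eq:testpsi} be the BSC with $|\Delta_U|=\tanh t$. Its measure is concentrated on $\pm t$, and we obtain the pointwise ordering of the profiles. For the second row, take $U=B_T$.
\end{proof}

The first row explains why the last sentence of Theorem \ref{thm:all} asks both pairs to satisfy the same condition. The next result shows that Theorem \ref{thm:main} does not extend to any class that properly contains the unimodal channels.

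\begin{proposition}
Let $\prec$ be $\prec_\psi$ or $\prec_\varphi$. If a channel $U$ satisfies $\pair VU^+\prec\pair WU^+$ for all unimodal $V\prec W$, then $U$ is unimodal.
\end{proposition}
\begin{proof}
Let $H$ be smooth, odd, compactly supported in $\R\setminus\{0\}$, and non-negative on $(0,\infty)$. Then $H_\sigma=H*\mathcal N(0,\sigma^2)$ is also odd and non-negative on $(0,\infty)$. The function $h=H_\sigma'$ is even and entire, and it decays at a Gaussian rate, with its derivatives, in every horizontal strip. Put
\begin{equation*}
m=\tfrac12(h-h'')\ \text{ for }\prec_\varphi,\qquad
m(x)=\tfrac1{2\pi}\bigl(h(x+\tfrac{i\pi}2)+h(x-\tfrac{i\pi}2)\bigr)\ \text{ for }\prec_\psi .
\end{equation*}
In both cases $m$ is real and even. The kernels $e^{-|x|}$ and $\sech x$ have Fourier transforms $2/(1+\omega^2)$ and $\pi\sech(\pi\omega/2)$, so convolving $m$ with the relevant kernel gives $h$.

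Write $m=m_1-m_2$, where $m_1(x)=\int_{|x|}^\infty(m')_-$ and $m_2(x)=\int_{|x|}^\infty(m')_+$. For small $\lambda>0$, the functions $\lambda m_1$ and $\lambda m_2$ are the densities of $\mu_V$ and $\mu_W$ for two unimodal channels. The profile of $V$ minus that of $W$ is $\lambda h$, and $\int_{-T}^Th=2H_\sigma(T)\ge0$. Hence $V\prec W$.

The hypothesis now orders the profiles of the two plus channels at $0$, which gives $\int h\,d\mu_U\ge0$. Letting $\sigma\to0$, we get $\int_{(0,\infty)}H'\,d\mu_U\ge0$ for all such $H$. The distributional derivative of $\mu_U$ on $(0,\infty)$ is therefore non-positive, so $\mu_U$ has a non-increasing density there.
\end{proof}

\subsection{An Example with Finite Output Alphabets}
The proof of Theorem \ref{thm:all} shows that any chain of comparisons of types (a) and (b) collapses to a single one. The following pair of B-DMCs satisfies (c) but neither (a) nor (b). Thus $\prec_*$ is strictly weaker than these known orderings combined, already for symmetric B-DMCs.

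\begin{example}\normalfont
Let $a=\ln(1+\sqrt2)$, so that $\sinh a=1$. The box channel $B=B_a$ has $\Delta_B^2\le\frac12$, $Z(B)=a$ and $M(B)=\int_0^a\sech=\pi/4$. Put $\chi=\E[\Delta_B^2]=1-\pi/4$.

Let $W$ be the symmetric three-output channel with $\Delta_W^2=\frac12$ with probability $2\chi$, and $\Delta_W=0$ otherwise. Let $C$ be the BSC with $\Delta_C^2=\chi$. Let $V$ be the equal mixture of $C$ and $\BEC(a)$, which has five outputs.

\emph{Condition (c) holds.} As in \cite{rp,gu}, we use the convexity of $y\mapsto y/(1-u^2y)$. Jensen's inequality gives $C\oln B$, and the chord over $[0,\frac12]$ gives $B\oln W$. Let $V'$ be the equal mixture of $B$ and $\BEC(a)$, which is unimodal. Since $\BEC(a)\prec_\psi B$ by \eqref{eq:bec}, linearity gives
\begin{equation*}
V\oln V'\prec_\psi B\oln W .
\end{equation*}

\emph{Condition (a) fails.} We have $\Prob[|\Delta_V|=1]>0$, so $J_V(u)\to\infty$ as $u\to1$, whereas $J_W$ is bounded. In fact, $W$ is not even more capable than $V$. If one input has probability $p\to0$, the mutual information is of order $p\log(1/p)$ over $V$ and of order $p$ over $W$.

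\emph{Condition (b) fails.} We have $Z(W)=1-(2-\sqrt2)\chi>0.87$ and $M(V)=\frac12(\pi/4+a)<0.84$.
\end{example}

\subsection{A Tool for Verifying the Orderings on Fading Channels}
For fading channels, the strong peakedness ordering follows from an increasing convex ordering of the instantaneous Bhattacharyya parameters.

\begin{proposition}\label{prop:fading}
If $\E f(e^{-\Gamma/2})\le\E f(e^{-\Gamma'/2})$ for all continuous, non-decreasing, convex $f$ on $[0,1]$, then $G_{\Gamma'}\prec_\varphi G_\Gamma$.
\end{proposition}
\begin{proof}
For $0<\gamma<\infty$, the density $g_\gamma$ of \eqref{eq:gauss} satisfies $\partial_\gamma g_\gamma=\frac12(g_\gamma''-g_\gamma)$. Convolving with $e^{-|\cdot|}$ gives
\begin{equation}\label{eq:heat}
\partial_\gamma\varphi_{G_\gamma}=-g_\gamma .
\end{equation}
Fix $T$, and regard $f(z)=\int_{-T}^T\varphi_{G_\gamma}$ as a function of $z=e^{-\gamma/2}\in[0,1]$. It is continuous, and by \eqref{eq:heat},
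\begin{equation*}
f'(z)=\frac2z\int_{-T}^Tg_\gamma=2\,\Prob\bigl[|\mathcal N(0,\gamma)|\le T\bigr],\qquad 0<z<1 .
\end{equation*}
This is positive and increases with $z$, so $f$ is increasing and convex. Finally, $\int_{-T}^T\varphi_{G_\Gamma}=\E f(e^{-\Gamma/2})$ by linearity.
\end{proof}

In Nakagami fading, $\Gamma$ has a gamma distribution. Shape parameter $1$ is Rayleigh fading.

\begin{corollary}\label{cor:nakagami}
Let $W=G_\Gamma$ and $V=G_{\Gamma'}$, where $\Gamma$ and $\Gamma'$ are gamma distributed with shape parameters $k\ge k'$. Then $V\prec_\varphi W$, the inclusion \eqref{eq:nest}, and $Z(W)\le Z(V)$ are equivalent.
\end{corollary}
\begin{proof}
The first statement implies the second by Corollary \ref{cor:sets}, and the second implies the third because $Z(W^+)=Z(W)^2$. For the remaining implication we use the crossing argument of Karlin and Novikoff \cite{kn}.

The logarithm of the ratio of the densities of $\Gamma$ and $\Gamma'$ is $(k-k')\ln\gamma$ plus an affine function, so it is concave. Hence, if $p$ and $\tilde p$ are the densities of $e^{-\Gamma/2}$ and $e^{-\Gamma'/2}$, the set $\{p\ge\tilde p\}$ is an interval, necessarily of positive length. Given $f$ as in Proposition \ref{prop:fading}, let $\ell$ be the affine function that agrees with $f$ at the ends of this interval. Its slope $\lambda$ is non-negative, and $(f-\ell)(p-\tilde p)\le0$. Thus
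\begin{equation*}
\int f\,(p-\tilde p)\le\int\ell\,(p-\tilde p)=\lambda\bigl(Z(W)-Z(V)\bigr)\le0 .\qedhere
\end{equation*}
\end{proof}

\subsection{Squeezing the Information Sets Between Gaussian Channels}
In \cite{alsan}, the information sets of a channel are enclosed between those of two BECs. For a fading channel, we can find the best enclosure between two Gaussian channels.

\begin{theorem}\label{thm:gauss}
Let $V=G_\Gamma$ be a fading channel with any law of $\Gamma$, and let $\gamma\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $\cA_N^\epsilon(V)\subseteq\cA_N^\epsilon(G_\gamma)$ for all $N$ and $\epsilon$ if and only if $e^{-\gamma/2}\le Z(V)$. In that case, $P_e(G_\gamma^{s^n})\le P_e(V^{s^n})$ for all $s^n$ as well.
\item[(ii)] $\cA_N^\epsilon(G_\gamma)\subseteq\cA_N^\epsilon(V)$ for all $N$ and $\epsilon$ if and only if $M(V)\le M(G_\gamma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
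(i) Necessity follows from $Z(W^+)=Z(W)^2$. If $e^{-\gamma/2}\le Z(V)=\E[e^{-\Gamma/2}]$, then Jensen's inequality and Proposition \ref{prop:fading} give $V\prec_\varphi G_\gamma$, and Corollary \ref{cor:sets} applies.

(ii) Let $s^n$ be the all-minus sequence. Since $y/2\le1-\sqrt{1-y}\le y$ on $[0,1]$, the inclusion and \eqref{eq:minus} imply
\begin{equation*}
\tfrac12\bigl(1-M(G_\gamma)\bigr)^N\le1-Z(G_\gamma^{s^n})\le1-Z(V^{s^n})\le\bigl(1-M(V)\bigr)^N .
\end{equation*}
Taking $N$th roots and letting $N\to\infty$ proves necessity.

For sufficiency, let $h_\xi=\sech^3*\,g_\xi>0$ for $0<\xi<\infty$. By \eqref{eq:heat} and Lemma \ref{lem:profiles}, $\partial_\xi\psi_{G_\xi}=-h_\xi$. Hence $m(\xi)=M(G_\xi)=\psi_{G_\xi}(0)$ decreases strictly from $1$ to $0$. For fixed $t$ we may therefore write $\psi_{G_\xi}(t)=\Psi_t(m(\xi))$, where $\Psi_t$ is continuous on $[0,1]$ and
\begin{equation*}
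\Psi_t'(m(\xi))=h_\xi(t)/h_\xi(0)>0 .
\end{equation*}
From $(\sech^3)''=9\sech^3-12\sech^5$ we obtain
\begin{equation*}
\partial_\xi\ln h_\xi(t)=4-6\,
\frac{\int_0^\infty\sech^5(x)\,e^{-x^2/(2\xi)}\cosh(xt/\xi)\,dx}{\int_0^\infty\sech^3(x)\,e^{-x^2/(2\xi)}\cosh(xt/\xi)\,dx}.
\end{equation*}
On $(0,\infty)$, the function $\sech^2x$ decreases and $\cosh(xt/\xi)$ is non-decreasing. By Chebyshev's association inequality, the fraction is at most its value at $t=0$. So $h_\xi(t)/h_\xi(0)$ is non-decreasing in $\xi$, which makes $\Psi_t$ concave. By Jensen's inequality,
\begin{equation*}
\psi_V(t)=\E\,\Psi_t(m(\Gamma))\le\Psi_t(M(V))\le\Psi_t(m(\gamma))=\psi_{G_\gamma}(t).
\end{equation*}
Thus $G_\gamma\oln V$, and Corollary \ref{cor:sets} completes the proof.
\end{proof}

Part (ii) uses only the less noisy ordering. Part (i), however, cannot be obtained by checking (a) or (b) on the synthetic channels of any finite level. To see this, let $\Gamma$ be finite and non-constant, and let $e^{-\gamma/2}=Z(V)$. The all-plus descendants of $V$ and $G_\gamma$ at level $n$ are $\widetilde V=G_{\Gamma_1+\dots+\Gamma_N}$, with independent copies $\Gamma_i$ of $\Gamma$, and $G_{N\gamma}$. They have the same Bhattacharyya parameter. As $\widetilde V$ is not a BEC, $M(\widetilde V)<Z(\widetilde V)$, so (b) fails. Condition (a) would force the two $\psi$-profiles, which have the same integral, to coincide. The two channels would then be equal. Comparing the Fourier transforms of their measures at $\omega=1$ would give $\E[e^{-\Gamma}]=e^{-\gamma}=(\E[e^{-\Gamma/2}])^2$, so $\Gamma$ would be constant.

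\begin{example}\normalfont
Let $V$ be the Rayleigh channel with $\E[\Gamma]=2/3$. The Fourier transform of $\mu_V$ is $\E[e^{-\Gamma(1+\omega^2)/2}]=3/(4+\omega^2)$, so $\mu_V$ has density $\frac34e^{-2|x|}$. This gives $Z(V)=\frac34$ and $M(V)=3-\frac{3\pi}4$. We ask for which $\gamma$ the inclusion \eqref{eq:nest} holds with $W=G_\gamma$.

The symmetric convex and less noisy orderings certify no finite $\gamma$. Indeed, as $u\to1$, $J_{G_\gamma}(u)$ increases to $\E[\sinh^2X_{G_\gamma}]=(e^{4\gamma}-1)/4$, while $J_V(u)$ increases to $\E[e^{4\Gamma}-1]/4=\infty$. Condition (b) requires $\gamma\ge-2\ln M(V)\approx0.881$. By Theorem \ref{thm:gauss}, the exact answer is $\gamma\ge2\ln\frac43\approx0.575$, which is about $1.85$ dB lower.
\end{example}

\section{Application to Universal Polar Coding over Non-Stationary Channels}\label{sec:app}
Suppose that the channel in use at time $t$ is $W_t$, and that the decoder knows this sequence. The synthetic channels $W_{1:N}^{s^n}$ are then obtained from $W_1,\dots,W_N$ by $n$ rounds of the generalized transform \cite{at}.

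\begin{corollary}
If $(V_t,W_t)$ satisfies condition (c) of Definition \ref{def:star} for every $t=1,\dots,N$, then $Z(W_{1:N}^{s^n})\le Z(V_{1:N}^{s^n})$ and $I(W_{1:N}^{s^n})\ge I(V_{1:N}^{s^n})$ for every $s^n$.
\end{corollary}
\begin{proof}
By the last sentence of Theorem \ref{thm:all}, all corresponding pairs satisfy (c) after each round. Proposition \ref{prop:test} gives the inequalities.
\end{proof}

For instance, fix $z\in(0,1)$. Let $\mathcal W_z$ consist of all Gaussian channels and all Nakagami channels of shape at least $1$ whose Bhattacharyya parameter is at most $z$. Let $V$ be the Rayleigh channel with $Z(V)=z$. By Proposition \ref{prop:fading} and Corollary \ref{cor:nakagami}, $V\prec_\varphi W$ for every $W\in\mathcal W_z$. So, over any sequence of channels from $\mathcal W_z$, successive cancellation decoding with information set $\cA$ fails with probability at most $\sum_{s^n\in\cA}Z(V^{s^n})$. The ordinary polar codes for $V$ are therefore reliable at every rate below $I(V)$, uniformly over all such sequences. No higher rate is possible, since $V\in\mathcal W_z$.

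\section{Final Remarks}\label{sec:final}
The orderings of \cite{alsan} and \cite{sw,sr} compare a profile point by point. Theorem \ref{thm:weakest} shows why this is unavoidable when all channels may be combined: a BSC placed next to the channel reads off one value of its profile. A unimodal neighbor reads only centered averages, and so only these need to be ordered.

The behavior of unimodality and peakedness under ordinary convolution is classical \cite{birnbaum,dj}, and it accounts for the plus transform. What this paper adds is that the minus transform respects both notions, as shown in Lemma \ref{lem:step}(i) and Lemma \ref{lem:box}.

The same facts apply to LDPC codes. Density evolution \cite{ru} consists of the operations \eqref{eq:minus} and \eqref{eq:plus} and of mixtures. Hence, for unimodal $V\prec_\varphi W$, its error probability over $W$ is at most that over $V$, for every degree distribution and every iteration. In particular, if density evolution converges to zero error over a fading channel, it does so over the Gaussian channel with the same Bhattacharyya parameter.

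Theorem \ref{thm:weakest} concerns the generalized transform. When only identical copies are combined, $\prec_*$ improves on the less noisy ordering and the erasure channel comparison, but we do not claim that it is the weakest preserved relation. A single-letter description of all pairs satisfying \eqref{eq:nest} is not obtained here.

\section*{Appendix}
This appendix supplies the remaining case in the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:box}
For all $0<a,b<\infty$, the channel $\pair{B_a}{B_b}^-$ is unimodal.
\end{lemma}
\begin{proof}
If $|\Delta_W|$ has a density $q$ on $(0,1)$, then $\mu_W$ has density
\begin{equation}\label{eq:density}
\tfrac12(1-\delta^2)^{3/2}q(\delta),\qquad\delta=\tanh x,
\end{equation}
at $x>0$. So $|\Delta_{B_a}|$ has density proportional to $(1-\delta^2)^{-3/2}$ on $(0,\tanh a)$. Write $\tanh a=e^{-\alpha}$ and $\tanh b=e^{-\beta}$, with $\alpha,\beta>0$. By \eqref{eq:minus}, for the channel $\pair{B_a}{B_b}^-$ the variable $|\Delta|$ has density proportional to
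\begin{equation*}
\int_{\delta e^{\beta}}^{e^{-\alpha}}(1-v^2)^{-3/2}\Bigl(1-\frac{\delta^2}{v^2}\Bigr)^{-3/2}\frac{dv}v
\end{equation*}
for $0<\delta<e^{-\alpha-\beta}$, and zero density elsewhere. Substitute $\delta=e^{-\tau}$ and $v=e^{-r}$, and note that
\begin{equation*}
\frac{1-\delta^2}{(1-v^2)(1-\delta^2/v^2)}=\frac{\sinh\tau}{2\sinh r\,\sinh(\tau-r)}=\frac12F(r,\tau),
\end{equation*}
where $F(r,\tau)=\coth r+\coth(\tau-r)$. Thus \eqref{eq:density} vanishes for $\tau\le\alpha+\beta$, and for $\tau>\alpha+\beta$ it is a constant multiple of
\begin{equation*}
Q(\tau)=\int_\alpha^{\tau-\beta}F(r,\tau)^{3/2}\,dr .
\end{equation*}
As $\tau$ decreases with $x$, it suffices to show that $Q'(\tau)\ge0$. Differentiating,
\begin{equation}\label{eq:Qprime}
Q'(\tau)=F(\tau-\beta,\tau)^{3/2}-\frac32\int_\alpha^{\tau-\beta}\frac{F(r,\tau)^{1/2}}{\sinh^2(\tau-r)}\,dr .
\end{equation}

Fix $\tau$, put $c=\coth\tau>1$, and change variable to $y=\coth(\tau-r)-c$. Then $y$ is positive and increasing in $r$, with $dy=dr/\sinh^2(\tau-r)$. The addition formula for $\coth$ gives $(\coth r-c)\,y=c^2-1$. Hence $F=y+2c+(c^2-1)/y$, and so
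\begin{equation*}
y+2c\ \le\ F\ \le\ \frac{(y+c)^2}y .
\end{equation*}
Let $y_1$ be the value of $y$ at $r=\tau-\beta$. Use the lower bound in the first term of \eqref{eq:Qprime}, use the upper bound in the second, and extend the integral down to $y=0$. This gives
\begin{equation*}
Q'(\tau)\ \ge\ (y_1+2c)^{3/2}-\frac32\int_0^{y_1}\frac{y+c}{\sqrt y}\,dy
\ =\ (y_1+2c)^{3/2}-y_1^{3/2}-3c\,y_1^{1/2}.
\end{equation*}
The right-hand side is non-negative, because the convex function $y^{3/2}$ lies above its tangent at $y_1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3051--3073, 2009.
\bibitem{hku} S. H. Hassani, S. B. Korada, and R. Urbanke, ``The compound capacity of polar codes,'' arXiv:0907.3291, 2009.
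\bibitem{alsan} M. Alsan, ``The symmetric convex ordering: A novel partial order for B-DMCs ordering the information sets of polar codes,'' arXiv:1312.3876, 2013.
\bibitem{sw} E. \c{S}a\c{s}o\u{g}lu and L. Wang, ``Universal polarization,'' arXiv:1307.7495, 2013.
\bibitem{km} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977, pp. 411--423.
\bibitem{sr} D. Sutter and J. M. Renes, ``Universal polar codes for more capable and less noisy channels and sources,'' arXiv:1312.5990, 2013.
\bibitem{rsh} J. M. Renes, D. Sutter, and S. H. Hassani, ``Alignment of polarized sets,'' arXiv:1411.7925, 2014.
\bibitem{wusiegel} W. Wu and P. H. Siegel, ``Generalized partial orders for polar code bit-channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 11, 2019.
\bibitem{birnbaum} Z. W. Birnbaum, ``On random variables with comparable peakedness,'' \emph{Ann. Math. Statist.}, vol. 19, no. 1, pp. 76--81, 1948.
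\bibitem{ru} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{vandijk} M. van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 2, pp. 712--714, 1997.
\bibitem{mp} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' arXiv:1609.06877, 2016.
\bibitem{hs} C. Hirche and O. Shaya, ``Partial orders and contraction for BISO channels,'' arXiv:2504.16726, 2025.
\bibitem{gu} Y. Gu, ``Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet,'' arXiv:2606.21699, 2026.
\bibitem{dj} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{rp} H. Roozbehani and Y. Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.
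\bibitem{kn} S. Karlin and A. Novikoff, ``Generalized convex inequalities,'' \emph{Pacific J. Math.}, vol. 13, no. 4, pp. 1251--1279, 1963.
\bibitem{at} M. Alsan and E. Telatar, ``A simple proof of polarization and polarization for non-stationary memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 9, pp. 4873--4878, 2016.
\end{thebibliography}

\end{document}
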